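\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\mathrm{Val}}

\title{On the Takeover of Auto-Bidding Markets\\ by Coordinated Value Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for coordinated auto-bidding hold the outside competition fixed. We study repeated second-price auctions in which $N$ coordinated value maximizers face $M$ outsiders, values are i.i.d., and \emph{every} bidder learns by mirror descent under a Return-on-Spend (RoS) constraint. When log-values have a log-concave density, we prove that independent bidding converges to the efficient allocation, and that coordination can overturn this outcome completely. If values also have a monotone hazard rate and $N+1\ge e(M+1)$, a coalition that merely withdraws its losing bids wins all but a vanishing fraction of the auctions, whatever the mirror maps, learning rates and initial bids. The constant $e$ cannot be improved, so the takeover threshold is a share $e/(e+1)\approx73\%$ of the bidders. Among identical algorithms, coalitions of every size strictly benefit each member, strictly harm the outsiders, and strictly reduce welfare. Finally, a coalition that sets out to exclude its rivals can do so exactly when it contains at least half of the bidders, for every continuous full-support value distribution.
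\end{abstract}

\section{Introduction}

Advertisers commonly delegate their bids to algorithms that maximize value subject to a Return-on-Spend (RoS) constraint \cite{ABM19}. An agency or a large advertiser may control many such algorithms and can stop them from competing with one another. Guan, Zhang, Feng and Lin \cite{GZFL26} analyzed a simple mechanism for doing so: in each auction, only the coalition member with the highest value bids. They showed that it weakly increases the total value of mirror-descent bidders when the highest outside bid is drawn from a fixed distribution. The first open direction they list is to let the outsiders be auto-bidders too.

This changes the question. Outside bids now respond to the coalition, and interacting auto-bidders can cycle or behave chaotically \cite{PPSSZ24,AGPS26}, so it is unclear whether the members still gain. One can also ask what happens to everyone else. For utility maximizers the answer is simple: an efficient bidding ring in a second-price auction lowers its own payments and leaves the allocation unchanged \cite{GM87,MZ91}. Value maximizers, however, reinvest their savings in higher bids. This squeezes the margins of the outsiders, who must retreat, which creates further savings. We determine when this feedback removes the outsiders from the market altogether.

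We consider $N$ members and $M$ outsiders with i.i.d.\ values. The members use exactly the mechanism of \cite{GZFL26}. The first three results assume that the logarithm of a value has a log-concave density.

Our baseline result is that independent bidding converges to the efficient allocation (Theorem~\ref{thm:ind}). This holds for any number $n\ge3$ of bidders, each with its own mirror map, learning rate and starting point. Any long-run distortion is therefore caused by coordination.

Our main result is a \emph{takeover theorem}. Under an explicit condition on order statistics, the outsiders win only $o(T)$ of the $T$ auctions (Theorem~\ref{thm:takeover}). For monotone hazard rate (MHR) values, the condition holds whenever
\[
N+1\ \ge\ e\,(M+1),
\]
and $e$ is the best possible constant (Corollary~\ref{cor:mhr} and Theorem~\ref{thm:tight}). The coalition needs no knowledge of the market and no plan to exclude anyone. The excluded bidders have the same value distribution as the members and may run the same algorithm. They cannot escape by forming a coalition of their own once $N+1\ge3.15\,(M+1)$.

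We then turn to coalitions of arbitrary size. Each member is strictly better off than under independent bidding, while the outsiders' value and total welfare strictly fall (Theorem~\ref{thm:gain}). For $N<M$ we assume here that all bidders run the same algorithm. The proof does not require the dynamics to converge.

Finally, we drop all shape assumptions and allow the coalition to change its bidding rule. It can then take over the market while meeting its RoS constraints if and only if $N\ge M$ (Theorem~\ref{thm:half}).

\subsection{Related Work}

Bidding rings in second-price auctions were studied by Graham and Marshall \cite{GM87} and Mailath and Zemsky \cite{MZ91}, and agencies in position auctions by Decarolis et al.\ \cite{DGP20}. The works closest to ours are those of Chen et al.\ \cite{CWD23}, on coordinated utility maximizers with budgets, and Guan et al.\ \cite{GZFL26}. Both take the highest outside bid to be i.i.d.\ across rounds. Guan et al.\ show that a coalition that is strong relative to this fixed distribution raises its multipliers without bound. In our model the outside bids are an outcome of learning, and we identify when the same divergence occurs. Equilibria in which one value maximizer wins everything are known in small constructed instances \cite{ABM19,LMP23,PPSSZ24}. We show that coordination forces this outcome, from every initial condition, in standard symmetric markets.

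The mirror-descent bidders we study come from \cite{BLM23,FPW23}. Paes Leme et al.\ \cite{PPSSZ24} prove that bounded orbits of continuous-time RoS dynamics converge for two bidders, and exhibit cycles for three. Chaos \cite{AGPS26} and the computational hardness of joint no-regret \cite{YKK26} show that some structure is needed for positive results. Lucier et al.\ \cite{LPSZ24} obtain welfare guarantees without convergence. Liu and Shen \cite{LS23} give conditions under which best responses converge. For budget pacing, convergence is known under strong monotonicity \cite{BG19} and under diagonal dominance \cite{AK26}. Our conditions concern only the value distribution.

Several of our tools are classical. We use Myerson's payment formula \cite{Mye81}, the monotonicity of normalized spacings under MHR \cite{BP66}, and drift bounds in the style of Hajek \cite{Haj82}. Bounding adaptive play by iterating best responses is due to Milgrom and Roberts \cite{MR90}. Ahunbay et al.\ \cite{AZL26} carry out a related elimination with potential functions in first-price auctions. The main new ingredient is an inequality between the cost ratios of two opposing sides (Lemma~\ref{lem:recip}).

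\section{Model: Coordination against Auto-Bidders}\label{sec:model}

\paragraph{Repeated Second-Price Auctions with Groups.}
There are $n=N+M$ bidders: a coalition $C$ of $N\ge2$ \emph{members} and a set $O$ of $M\ge1$ \emph{outsiders}. In each round $t\in[T]$, the values $v_{i,t}$ are drawn independently from a continuous distribution $F$ with support $[0,B]$. The bidders are partitioned into groups. In each group only the bidder with the highest value, called the \emph{active} bidder, submits a bid. The highest bid wins and pays the second-highest bid. Ties have probability zero. We write $x_{i,t}\in\{0,1\}$ for the allocation, $p_{i,t}$ for the payment, and $g_{i,t}=v_{i,t}x_{i,t}-p_{i,t}$ for the utility. The RoS constraint is $\sum_tg_{i,t}\ge0$, and the objective is
\[
\Val_i=\frac1T\,\E\Big[\sum_{t=1}^Tv_{i,t}x_{i,t}\Big].
\]

\paragraph{Independent and Coordinated Bidding.}
Under \emph{independent bidding}, all groups are singletons. Under \emph{coordinated bidding}, $C$ is one group, and $O$ is divided into groups of size at most $s$, where $1\le s\le M$. The case $s=1$ describes independent outsiders, and $s=M$ allows a counter-coalition.

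\paragraph{Mirror-Descent Auto-Bidders.}
Bidder $i$ has a mirror map $h_i$, whose derivative is an increasing bijection from $(0,\infty)$ to $\R$, a learning rate $\alpha_i=\eta_i/\sqrt T$ with $\eta_i>0$, and an initial dual variable $\lambda_{i,1}>0$. When active, it bids $\mu_{i,t}v_{i,t}$, where $\mu_{i,t}=1+1/\lambda_{i,t}$ is its \emph{multiplier}. It then updates
\[
\lambda_{i,t+1}=\arg\min_{\lambda>0}\big\{\alpha_ig_{i,t}\lambda+D_{h_i}(\lambda,\lambda_{i,t})\big\},
\]
where $D_{h_i}$ is the Bregman divergence. In the coordinate $y_{i,t}=-h_i'(\lambda_{i,t})$, this reads
\begin{equation}\label{eq:md}
y_{i,t+1}=y_{i,t}+\alpha_ig_{i,t}.
\end{equation}
The map from $y_{i,t}$ to $\mu_{i,t}$ is a continuous increasing bijection from $\R$ to $(1,\infty)$. The algorithm in \cite{GZFL26} is the case $\eta_i=\lambda_{i,1}=1$. All parameters are held fixed as $T\to\infty$, and ``with high probability'' means with probability $1-o(1)$.

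\begin{definition}
A sequence of events $A_t$, each determined by the history before round $t$, is \emph{rare} if $\sum_{t\le T}\Pr[A_t]=o(T)$. The coalition \emph{takes over} if the expected number of rounds won by outsiders is $o(T)$.
\end{definition}

\paragraph{Value Distributions.}
Let $X_a$ and $X_b'$ be independent maxima of $a$ and $b$ draws from $F$, and let $W_a=\E[X_a]$. The optimal welfare per round is $W_n$. Sections~\ref{sec:ind}--\ref{sec:gain} use the following assumption.

\begin{assumption}\label{ass:lc}
If $v\sim F$, then $\ln v$ has a log-concave density.
\end{assumption}

We say that $F$, with density $f$, is \emph{MHR} if $f/(1-F)$ is nondecreasing.

\begin{example}
The following distributions satisfy Assumption~\ref{ass:lc} and are MHR: the uniform distribution, $\mathrm{Beta}(a,b)$ with $a,b\ge1$, and truncations to $[0,B]$ of the exponential, half-normal and gamma (shape at least $1$) distributions. Truncated log-normal distributions satisfy Assumption~\ref{ass:lc}.
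\end{example}

\section{Independent Bidding Is Efficient}\label{sec:ind}

We first determine the outcome without coordination. Let $S_n$ be the expected second-highest of $n$ values, and let $\mu^\star=W_n/S_n$.

\begin{theorem}\label{thm:ind}
Under Assumption~\ref{ass:lc} and independent bidding, the event $\max_i|\mu_{i,t}-\mu^\star|>\eps$ is rare for every $\eps>0$. Hence $\Val_i\to W_n/n$ for every bidder $i$.
\end{theorem}

When all multipliers equal $\mu^\star$, the expected price is $\mu^\star S_n=W_n$, so the platform collects the entire optimal welfare.

\subsection{Proof of Theorem~\ref{thm:ind}}

The lemmas in this subsection are used throughout the paper and are proved in Appendix~\ref{app:ind}.

\paragraph{Cost ratios.}
Given the current multipliers, let $V_i$ and $P_i$ be the expected value and payment of bidder $i$ in one round. By (\ref{eq:md}), $y_i$ drifts up when the \emph{cost ratio} $P_i/V_i$ is below $1$ and down when it is above $1$. For a competing bid $D$ that is independent of $X_a$ and has a distribution function of the form $G(x)=\prod_lF(x/\beta_l)$, define
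\[
R_a(\mu;G)=\frac{\E[D\,\I\{D<\mu X_a\}]}{\E[X_a\,\I\{D<\mu X_a\}]},
\qquad c_{a,b}(\rho)=R_a(\rho;F^b).
\]
A group of size $a$ with multiplier $\mu$ that faces a group of size $b$ with multiplier $\beta$ has cost ratio $\beta\,c_{a,b}(\mu/\beta)$. The quantity $R_a(\mu;G)$ is a weighted average of $D/X_a$ over the event $D/X_a<\mu$. It is therefore continuous and strictly increasing in $\mu$, and it is smaller than $\mu$. In particular,
\begin{equation}\label{eq:basic}
c_{a,b}(\rho)<\rho,\qquad c_{a,b}(\rho)\uparrow W_b/W_a\quad\text{as }\rho\to\infty .
\end{equation}

Stronger rivals raise the prices a bidder pays, but they also take away its least profitable wins. Under Assumption~\ref{ass:lc}, the net effect on the cost ratio has a definite sign.

\begin{lemma}[Monotonicity]\label{lem:mono}
Under Assumption~\ref{ass:lc}:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $G_2/G_1$ is nondecreasing on $(0,\infty)$, then $R_a(\mu;G_2)\ge R_a(\mu;G_1)$. The inequality is strict if $G_2/G_1$ is nonconstant on $(0,\mu B)$.
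\item $c_{a,b}(\rho)$ is nonincreasing in $a$ and strictly increasing in $b$, and $c_{a,b}(\rho)/\rho$ is nonincreasing in $\rho$.
\item Let bidder $i$ have multiplier $\mu$ and belong to a group of size $a$. If all multipliers outside its group are at most $\beta$, then $P_i/V_i\le\beta\,c_{a,n-a}(\mu/\beta)$. If all multipliers in some other groups of total size $b$ are at least $\beta$, then $P_i/V_i\ge\beta\,c_{a,b}(\mu/\beta)$.
\end{enumerate}
\end{lemma}

Monotonicity alone would allow high and low multipliers to sustain one another. The next inequality rules this out.

\begin{lemma}[Reciprocity]\label{lem:recip}
Under Assumption~\ref{ass:lc}, if $a\le b$ and $0<\rho<1$, then
\[
c_{a,b}(\rho)<\rho\,c_{a,b}(1/\rho).
\]
\end{lemma}

\paragraph{Drift bounds.}
Let $\xi_{t+1}=\xi_t+\alpha\zeta_t$, where $\alpha=\eta/\sqrt T$, $\xi_1$ is a constant, and $\xi_t$ is determined by the history before round $t$. Let $\E_t$ denote expectation conditional on that history, and let $\tau$ be a stopping time. The constants $z<z'$, $K>0$ and $\gamma\in(0,1]$ do not depend on $T$.

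\begin{lemma}[Barrier]\label{lem:barrier}
Suppose that $\zeta_t\le K$ for all $t<\tau$. Suppose also that $|\zeta_t|\le K$ and $\E_t\zeta_t\le-\gamma\,\E_t|\zeta_t|$ whenever $t<\tau$ and $\xi_t\in[z,z']$. Then, with high probability, there are no $t_1<t_2\le\min\{\tau,T+1\}$ with $\xi_{t_1}\le z$ and $\xi_{t_2}\ge z'$.
\end{lemma}

\begin{lemma}[Occupation]\label{lem:occ}
Suppose that $|\zeta_t|\le K$ for all $t<\tau$ and that $\Pr[\tau\le T]\to0$. Let $A_t\subseteq\{\xi_t\ge z'\}$ be determined by the history before round $t$. Suppose that, outside a rare event, $\E_t\zeta_t\le0$ whenever $\xi_t>z$, and $\E_t\zeta_t\le-\gamma$ on $A_t$. Then $A_t$ is rare.
\end{lemma}

Since $\E_t|g_{i,t}|\le V_i+P_i$, the drift condition of Lemma~\ref{lem:barrier} holds for $\xi=y_i$ when $P_i/V_i$ is bounded away from $1$ from above, and for $\xi=-y_i$ when it is bounded away from $1$ from below. No lower bound on $V_i$ is needed. This matters because a bidder who almost never wins almost stops learning.

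\begin{lemma}[Bounded prices]\label{lem:bounded}
Under Assumption~\ref{ass:lc} and independent bidding, there is a constant $\bar\mu$ such that, with high probability, no multiplier ever exceeds $\bar\mu$. Under coordinated bidding with $s<N$, the same holds for the outsiders' multipliers. On this event, all prices are at most $\bar\mu B$ and every bidder's total utility is at least $-o(T)$.
\end{lemma}

We always apply Lemma~\ref{lem:occ} with $\tau$ no later than the first round in which this bound fails. The event $t\ge\tau$ is itself rare.

\begin{proof}[\bf Proof of Theorem~\ref{thm:ind}]
Write $c=c_{1,n-1}$ and define
\[
L=\sup\{\ell:\ \min\nolimits_i\mu_{i,t}<\ell\text{ is rare}\},\qquad
U=\inf\{u:\ \max\nolimits_i\mu_{i,t}>u\text{ is rare}\}.
\]
Then $1\le L\le U\le\bar\mu$. We claim that
\begin{equation}\label{eq:LU}
U\,c(L/U)\ \ge\ 1\ \ge\ L\,c(U/L).
\end{equation}

Suppose the first inequality fails. Choose $U'>U$ and $L''>L'>L$ with $U'c(L''/U')<1$. Outside a rare event, all multipliers are at most $U'$. By Lemma~\ref{lem:mono}(c), any bidder with $\mu_{i,t}\le L''$ then has cost ratio at most $U'c(L''/U')$. Moreover $V_i$ is bounded below, because bidder $i$ wins whenever its value exceeds $U'$ times every other value. Lemma~\ref{lem:occ}, applied to $-y_i$, shows that $\mu_{i,t}\le L'$ is rare for each $i$. This contradicts the definition of $L$.

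If the second inequality fails, then $U>1$ by (\ref{eq:basic}). Choose $0<L'<L$ and $1<U''<U'<U$ with $L'c(U''/L')>1$. The same argument, applied to $y_i$, shows that $\mu_{i,t}\ge U'$ is rare for each $i$. This contradicts the definition of $U$.

For $\rho=L/U\le1$, (\ref{eq:LU}) gives $c(\rho)\ge1/U\ge\rho\,c(1/\rho)$. Lemma~\ref{lem:recip} forces $\rho=1$. Thus $L=U=1/c(1)=W_n/S_n$. Finally, $V_i$ is continuous in the multipliers and equals $W_n/n$ when they are all equal.
\end{proof}

\section{Large Coalitions Take Over the Market}\label{sec:takeover}

We now state the main result. It holds for arbitrary, possibly different, mirror maps, learning rates and initial multipliers.

\begin{theorem}[Takeover]\label{thm:takeover}
Under Assumption~\ref{ass:lc} and coordinated bidding, suppose that
\begin{equation}\label{eq:crit}
\Big(1+\frac Ns\Big)\frac{W_{N+s}-W_N}{W_{N+s}}\ \le\ \frac{W_N-W_M}{W_N}.
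\end{equation}
Then the coalition takes over. In particular, $\Val_i\to W_N/N$ for every member and $\Val_j\to0$ for every outsider.
\end{theorem}

The left side of (\ref{eq:crit}) is the relative margin that a group of $s$ outsiders earns on its wins when everyone bids truthfully. The right side is the relative margin that the coalition would earn by buying every item at the outsiders' highest value.

\begin{corollary}\label{cor:mhr}
Under Assumption~\ref{ass:lc}, the coalition takes over in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $F$ is MHR, the outsiders are independent, and $N+1\ge e(M+1)$;
\item $F$ is MHR, the outsiders are grouped arbitrarily, and $N+1\ge3.15\,(M+1)$;
\item $F$ is uniform, the outsiders are grouped arbitrarily, and $N>2M$.
\end{enumerate}
\end{corollary}

For example, with uniform values, three coordinated bidders eliminate a fourth, who would have won a quarter of the auctions under independent bidding.

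The constant in (i) is optimal, even if the coalition forms in a market that has already settled at the multiplier $\mu^\star$ of Theorem~\ref{thm:ind}.

\begin{theorem}[Tightness]\label{thm:tight}
For every $r\in(1,e)$ there is $\delta>0$ such that the following holds for all sufficiently large $M$ and $N=\lfloor rM\rfloor$. There is a truncated exponential distribution $F$ for which, if $s=1$ and all multipliers start at $\mu^\star$, the expected fraction of rounds won by outsiders is at least $\delta-o(1)$ as $T\to\infty$. This is true for all mirror maps and learning rates.
\end{theorem}

Corollary~\ref{cor:mhr} and Theorem~\ref{thm:tight} are proved in Appendix~\ref{app:takeover}.

\subsection{Proof of Theorem~\ref{thm:takeover}}

We compare a long-run lower bound on the members' multipliers with a long-run upper bound on the outsiders' multipliers. Outsiders barely learn while the coalition bids very high, so the upper bound is only required in rounds where some member bids moderately. For $s<N$, define
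\begin{align*}
L&=\sup\big\{\ell:\ \min\nolimits_{i\in C}\mu_{i,t}<\ell\text{ is rare}\big\}\in[1,\infty],\\
U&=\inf\big\{u\ge1:\ \{\max\nolimits_{j\in O}\mu_{j,t}>u,\ \min\nolimits_{i\in C}\mu_{i,t}\le\Lambda\}\text{ is rare for every }\Lambda<\infty\big\}.
\end{align*}
Lemma~\ref{lem:bounded} gives $U\le\bar\mu$.

\begin{proposition}\label{prop:fixed}
Under Assumption~\ref{ass:lc}, suppose $s<N$ and $L<\infty$. Then $\rho=L/U$ satisfies
\begin{equation}\label{eq:fixed}
c_{N,M}(\rho)\ \ge\ \rho\,c_{s,N}(1/\rho).
\end{equation}
If moreover $N\ge M$, then $\rho\ge1$.
\end{proposition}

\begin{proof}
We first show that $L\,c_{s,N}(U/L)\le1$. Otherwise $U>1$ by (\ref{eq:basic}), and we can choose $0<L'<L$ and $1<U''<U'<U$ with $L'c_{s,N}(U''/L')>1$. Outside a rare event, all members have multipliers at least $L'$. By Lemma~\ref{lem:mono}(b,c), an outsider $j$ with $\mu_{j,t}>U''$ then has cost ratio at least $L'c_{s,N}(U''/L')$.

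Fix $\Lambda$, and let $A_t$ be the event that $\mu_{j,t}\ge U'$ and $\min_{i\in C}\mu_{i,t}\le\Lambda$. On $A_t$, the active member has multiplier at most $\Lambda$ with probability at least $1/N$, independently of the coalition's highest value. Outside a rare event, the outsiders' multipliers are at most $\bar\mu$. Hence $V_j$ is bounded below on $A_t$, and Lemma~\ref{lem:occ} shows that $A_t$ is rare. This holds for all $j$ and $\Lambda$, contradicting the definition of $U$.

Next we show that $U\,c_{N,M}(L/U)\ge1$. Otherwise choose $U'>U$ and $L''>L'>L$ with $U'c_{N,M}(L''/U')<1$. Apply the definition of $U$ with $\Lambda=L''$. Outside a rare event, whenever a member $i$ has $\mu_{i,t}\le L''$, all outsiders have multipliers at most $U'$. In such a round, $P_i/V_i\le U'c_{N,M}(L''/U')$ and $V_i$ is bounded below. Lemma~\ref{lem:occ}, applied to $-y_i$, shows that $\mu_{i,t}\le L'$ is rare for every member. This contradicts the definition of $L$.

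The two inequalities give $c_{N,M}(\rho)\ge1/U\ge\rho\,c_{s,N}(1/\rho)$. If $N\ge M$ and $\rho<1$, then Lemmas~\ref{lem:mono}(b) and~\ref{lem:recip} give $c_{N,M}(\rho)\le c_{s,N}(\rho)<\rho\,c_{s,N}(1/\rho)$, contradicting (\ref{eq:fixed}).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:takeover}]
We have $\E[X_s\I\{X_N'<X_s\}]=\frac s{N+s}W_{N+s}$ and $\E[(X_s-X_N')_+]=W_{N+s}-W_N$. So the left side of (\ref{eq:crit}) equals $1-c_{s,N}(1)$, and (\ref{eq:crit}) says that
\[
c_{s,N}(1)\ge W_M/W_N .
\]
Since $c_{s,N}(1)<1$, this implies $N>M\ge s$.

Suppose $L<\infty$. Proposition~\ref{prop:fixed} gives $\rho\ge1$. By Lemma~\ref{lem:mono}(b) and (\ref{eq:basic}),
\[
\rho\,c_{s,N}(1/\rho)\ \ge\ c_{s,N}(1)\ \ge\ W_M/W_N\ >\ c_{N,M}(\rho),
\]
contradicting (\ref{eq:fixed}). Hence $L=\infty$.

For every $\Lambda$, outside a rare event, all members now have multipliers at least $\Lambda$ and all outsiders have multipliers at most $\bar\mu$. An outsider then wins with probability at most $\Pr[\Lambda X_N<\bar\mu B]$, which tends to $0$ as $\Lambda\to\infty$. So the coalition takes over. Each member is active with probability $1/N$, independently of the coalition's highest value, which gives $\Val_i\to W_N/N$.
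\end{proof}

\section{Coordination Benefits Members and Harms Outsiders}\label{sec:gain}

Below the threshold, the outsiders may survive, and we do not know whether the multipliers converge. We can nevertheless sign the effect of coordination for coalitions of every size.

\begin{theorem}\label{thm:gain}
Under Assumption~\ref{ass:lc}, consider coordinated bidding with any $N\ge2$, $M\ge1$ and $s=1$. If $N<M$, assume that all bidders have the same mirror map, learning rate and initial multiplier. Then there is $\delta>0$ such that the event
\begin{equation}\label{eq:order}
\min\nolimits_{i\in C}\mu_{i,t}<(1+\delta)\max\nolimits_{j\in O}\mu_{j,t}
\end{equation}
is rare. Consequently, for every member $i$,
\[
\liminf_{T\to\infty}\Val_i>\frac{W_n}n,\qquad
\limsup_{T\to\infty}\sum_{j\in O}\Val_j<\frac{MW_n}n,\qquad
\limsup_{T\to\infty}\sum_{k=1}^n\Val_k<W_n .
\]
\end{theorem}

By Theorem~\ref{thm:ind}, the three right-hand sides are the corresponding limits under independent bidding. By Lemma~\ref{lem:bounded}, all RoS constraints hold up to $o(T)$ with high probability, so the members' gain does not come from violating them.

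\begin{proof}[\bf Proof sketch]
For $N\ge M$, we strengthen the conclusion of Proposition~\ref{prop:fixed} to $\rho>1$. For $N<M$, the multipliers stay in a compact set, where the members' multipliers remain close together. If the most aggressive outsider catches up with the members, it becomes interchangeable with any of them, except that the member sometimes pays less. The member's multiplier therefore pulls ahead again. The full proof is in Appendix~\ref{app:gain}.
\end{proof}

\section{Extension to Deliberate Exclusion}\label{sec:half}

So far the coalition has made no attempt to influence the outsiders. We now consider the \emph{flat-bid mechanism}, in which the member with the highest value bids $B$ and the other members abstain. Assumption~\ref{ass:lc} is not needed in this section. The outsiders may be grouped arbitrarily, and may choose their multipliers as arbitrary functions of the history before the current round.

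\begin{theorem}\label{thm:half}
Let $F$ be any continuous distribution with support $[0,B]$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Suppose the outsiders' expected total utility is at least $-o(T)$, as it is for mirror-descent outsiders. Then the flat-bid mechanism takes over, and each member's expected utility per round is at least $(W_N-W_M)/N-o(1)$. For $N\ge M$, the members' RoS constraints thus hold in expectation up to $o(T)$.
\item Suppose $N<M$ and the outsiders' multipliers are at least $1$. Any coordination mechanism with expected total utility at least $-o(T)$ loses an expected fraction at least $(W_M-W_N)/B-o(1)$ of the rounds.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:half}.

\begin{remark}
{\em The ratio $W_N/N$ is strictly decreasing in $N$. So if $n/2\le N<n$, any $N$ bidders can each secure more than the equal share $W_n/n$ by excluding the others. An all-inclusive coalition with equal shares is therefore unstable.}
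\end{remark}

\section{Discussion}

When all bidders learn, coordination among value maximizers changes who wins as well as what the winners pay. In the markets studied here, independent bidding is efficient, a coalition gains at the expense of the outsiders, and a coalition with an $e/(e+1)$ share of a large MHR market eliminates them. Since RoS constraints bound revenue by welfare up to $o(T)$, the platform loses as well. Several questions remain.

\begin{itemize}[leftmargin=1.5em]
\item \emph{Counter-coalitions:} When the outsiders may coordinate, our results place the MHR threshold for $N/M$ between $e$ and $3.15$. We do not know its exact value.
\item \emph{Asymmetric markets and finite horizons:} Our proofs use i.i.d.\ values and let $T\to\infty$ for a fixed market. It would be useful to treat unequal bidders and to bound the speed of a takeover.
\item \emph{Defenses:} A takeover relies on high bids that the coalition never has to pay. Multiplier caps and payments that depend on the winner's own bid are natural remedies, and their effect on the threshold is open.
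\end{itemize}

\appendix

\section{Omitted Proofs in Section~\ref{sec:ind}}\label{app:ind}

We use three standard facts.
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item A log-concave density has log-concave distribution and survival functions \cite{BB05}.
\item The convolution of integrable log-concave functions is log-concave \cite{Pre73}.
\item Two nondecreasing functions of the same random variable have nonnegative covariance. It is positive if the variable has full support on an open interval on which both functions are nonconstant.
\end{itemize}
Under Assumption~\ref{ass:lc}, the function $\ln F(e^x)$ is therefore concave on $\R$. Hence
\begin{equation}\label{eq:ratio}
F(x/\beta')/F(x/\beta)\ \text{ is nondecreasing in $x>0$ whenever }\beta'\ge\beta .
\end{equation}
Also, $\ln X_a$ has the log-concave density $aF(e^x)^{a-1}f(e^x)e^x$.

\subsection{Proof of Lemma~\ref{lem:mono}}

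(a) Let $f_a$ be the density of $X_a$, and let $\varphi(x)=x-(1-F(x)^a)/f_a(x)$ be its virtual value. The derivative of $x(1-F(x)^a)$ is $-\varphi(x)f_a(x)$, so $d\Pr[\mu X_a>d]=\mu\,\E[\varphi(X_a)\I\{\mu X_a>d\}]$ for every $d>0$. Integrating over $d\sim G$ gives
\[
R_a(\mu;G)=\mu\,\frac{\E[\varphi(X_a)G(\mu X_a)]}{\E[X_aG(\mu X_a)]}.
\]
Thus $R_a(\mu;G)/\mu$ is the mean of $\varphi(x)/x$ under the density proportional to $xG(\mu x)f_a(x)$ on $(0,B)$. Now $1-\varphi(x)/x$ is the reciprocal of the hazard rate of $\ln X_a$ at $\ln x$. So $\varphi(x)/x$ is nondecreasing, and it tends to $-\infty$ as $x\downarrow0$. Replacing $G_1$ by $G_2$ multiplies the density by a nondecreasing function. The covariance inequality proves the claim, including strictness.

(b) Monotonicity in $b$ follows from (a). By (a) and (\ref{eq:ratio}), the quantity $\beta\,c_{a,b}(1/\beta)=R_a(1;F(\cdot/\beta)^b)$ is nondecreasing in $\beta$. So $c_{a,b}(\rho)/\rho$ is nonincreasing in $\rho$. For monotonicity in $a$, let
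\[
k(w)=\E[X_b'/w\mid X_b'<w]=1-\int_0^1\Big(\frac{F(uw)}{F(w)}\Big)^b\,du .
\]
This function is nonincreasing by (\ref{eq:ratio}). The ratio $c_{a,b}(\rho)/\rho$ is the mean of $k(\rho x)$ under the density proportional to $xF(\rho x)^bf_a(x)$. Increasing $a$ multiplies this density by a nondecreasing function, which cannot raise the mean.

(c) The identity of the active bidder of a group is uniform and independent of the group's highest value. Condition on bidder $i$ being active and on the identities of the active bidders of all other groups. Then $i$'s value is distributed as $X_a$, and its competing bid has distribution function $G(x)=\prod_lF(x/\beta_l)$. Here $l$ ranges over the $n-a$ bidders outside $i$'s group, and $\beta_l$ is the multiplier of the active bidder of $l$'s group.

By (\ref{eq:ratio}), $F(x/\beta)^{n-a}/G(x)$ is nondecreasing in the first case, and $G(x)/F(x/\beta)^b$ is nondecreasing in the second. Part (a) gives the stated inequalities between the conditional payment and the conditional value. Averaging over the identities completes the proof. \qed

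\subsection{Proof of Lemma~\ref{lem:recip}}

Let $\pi_a(x)$ be $e^{x/2}$ times the density of $\ln X_a$, and let $q(z)=\int\pi_a(x)\pi_b(x+z)\,dx$. A change of variables gives
\[
c_{a,b}(\rho)=\frac{\int_{-\infty}^{\ln\rho}e^{z/2}q(z)\,dz}{\int_{-\infty}^{\ln\rho}e^{-z/2}q(z)\,dz}.
\]
The function $q$ is positive and log-concave on $\R$. Since $\pi_b/\pi_a$ is nondecreasing on the common support, for $z\ge0$ we have
\[
q(z)-q(-z)=\int\big[\pi_a(x)\pi_b(x+z)-\pi_a(x+z)\pi_b(x)\big]\,dx\ \ge\ 0 .
\]
Write $\rho=e^{-t}$ with $t>0$, and rescale $q$ so that $q(-t)=1$. As $q(t)\ge1$, log-concavity gives $q\ge1$ on $[-t,t]$ and $q\le1$ on $(-\infty,-t]$. Define
\[
A=\int_0^\infty e^{x/2}q(-t-x)\,dx,\qquad
Q=\int_0^\infty e^{-x/2}q(-t-x)\,dx,\qquad
I=\int_{-t}^te^{-z/2}q(z)\,dz .
\]
These are finite, $A>Q$, and $I\ge2(e^{t/2}-e^{-t/2})$. The inequality $q(z)\ge q(-z)$ for $z\ge0$ also gives $\int_{-t}^te^{z/2}q(z)\,dz\ge I$. Therefore
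\[
c_{a,b}(\rho)=e^{-t}\,\frac QA,\qquad
c_{a,b}(1/\rho)\ \ge\ \frac{e^{-t/2}Q+I}{e^{t/2}A+I}.
\]
It suffices to show that the last fraction exceeds $Q/A$, that is, $I(A-Q)>(e^{t/2}-e^{-t/2})AQ$. By the lower bound on $I$, this follows from
\begin{equation}\label{eq:AQ}
2(A-Q)>AQ .
\end{equation}

To prove (\ref{eq:AQ}), note that $Q<2$, because $q(-t-x)\le1$ and $A$ is finite. Choose $\ell>0$ with $2(1-e^{-\ell/2})=Q$. The product
\[
\big(e^{x/2}-e^{\ell}e^{-x/2}\big)\big(q(-t-x)-\I\{x\le\ell\}\big)
\]
is nonnegative for $0\le x\le\ell$ and positive for $x>\ell$. Its integral over $[0,\infty)$ equals $A-2(e^{\ell/2}-1)$, by the choice of $\ell$. Hence $A>2(e^{\ell/2}-1)=2Q/(2-Q)$, which is (\ref{eq:AQ}). \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}

Let $\theta=\gamma/K$. For $|w|\le1$ we have $e^w\le1+w+w^2$. So, when $t<\tau$ and $\xi_t\in[z,z']$,
\[
\E_te^{\theta\zeta_t}\le1-\theta\gamma\,\E_t|\zeta_t|+\theta^2K\,\E_t|\zeta_t|=1 .
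\]
For large $T$, a crossing from below $z$ to above $z'$ contains a round with $\xi_t\in(z,z+\alpha K]$, after which the process reaches $z'$ without returning to $(-\infty,z]$. Started at any such round, $e^{\theta\xi_t/\alpha}$ is a nonnegative supermartingale until time $\tau$ or until $\xi_t$ leaves $(z,z')$. It therefore reaches $e^{\theta z'/\alpha}$ with probability at most $e^{\theta K-\theta(z'-z)/\alpha}=e^{-\Omega(\sqrt T)}$. A union bound over the starting round finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:occ}}

Let $\Psi\ge0$ vanish on $(-\infty,z]$ and have derivative $\Psi'(y)=\min\{1,(y-z)_+/(z'-z)\}$. Since $\Psi'$ is Lipschitz, for $t<\tau$,
\[
\E_t\Psi(\xi_{t+1})-\Psi(\xi_t)\le\alpha\Psi'(\xi_t)\,\E_t\zeta_t+O(\alpha^2).
\]
Let $Z_t$ be the exceptional rare event. The hypotheses give $\Psi'(\xi_t)\E_t\zeta_t\le-\gamma\I[A_t]+(K+\gamma)\I[Z_t]$. Sum over $t<\min\{\tau,T+1\}$, take expectations, and use $\Psi\ge0$:
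\[
\gamma\sum_{t\le T}\Pr[A_t,\ t<\tau]\ \le\ \frac{\Psi(\xi_1)}\alpha+(K+\gamma)\sum_{t\le T}\Pr[Z_t]+O(\alpha T)=o(T).
\]
The rounds $t\ge\tau$ contribute at most $T\Pr[\tau\le T]=o(T)$. \qed

\subsection{Proof of Lemma~\ref{lem:bounded}}

Let $(a,b)=(1,n-1)$ under independent bidding and $(a,b)=(s,N)$ under coordinated bidding. In both cases $a<b$. By (\ref{eq:basic}), there is $\mu_0$, larger than all initial multipliers, with $c_{a,b}(\mu_0)>1$. All multipliers exceed $1$. So, by Lemma~\ref{lem:mono}(b,c), each bidder $j$ in question has cost ratio at least $c_{a,b}(\mu_0)$ whenever $\mu_{j,t}\ge\mu_0$.

Put $\bar\mu=\mu_0+1$. We always have $g_{j,t}\le B$, and $|g_{j,t}|\le\bar\mu B$ when $\mu_{j,t}\le\bar\mu$. Lemma~\ref{lem:barrier}, with $\tau=\infty$, shows that with high probability $\mu_{j,t}$ never reaches $\bar\mu$. On this event at most one submitted bid exceeds $\bar\mu B$, so no price does.

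For the RoS claim, a bidder loses at most $(\mu_{i,t}-1)B$ in round $t$. When $y_{i,t}\le-T^{1/4}$, this is at most a deterministic quantity $\eps_T\to0$. Considering the last round with $y_{i,t}>-T^{1/4}$, we get $y_{i,T+1}\ge-T^{1/4}-\alpha_i\bar\mu B-\alpha_iT\eps_T$. By (\ref{eq:md}), the total utility is $(y_{i,T+1}-y_{i,1})/\alpha_i\ge-o(T)$. \qed

\section{Omitted Proofs in Section~\ref{sec:takeover}}\label{app:takeover}

Let $H_a=\sum_{j=1}^a1/j$.

\subsection{Proof of Corollary~\ref{cor:mhr}}

For MHR distributions, the normalized increments
\[
d_j=j(W_j-W_{j-1})=\int_0^BjF(x)^{j-1}(1-F(x))\,dx=\E\Big[\frac{1-F(X_j)}{f(X_j)}\Big]
\]
are nonincreasing in $j$. Hence, for $N>M$,
\[
W_N-W_M\ge d_{N+1}(H_N-H_M),\qquad W_{N+s}-W_N\le d_{N+1}(H_{N+s}-H_N).
\]
Since $W_{N+s}\ge W_N$, condition (\ref{eq:crit}) follows from
\begin{equation}\label{eq:harm}
H_N-H_M\ \ge\ (1+N/s)(H_{N+s}-H_N).
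\end{equation}
The left side is at least $\ln\frac{N+1}{M+1}$. For $s=1$, the right side is $1$, which proves (i).

For (ii), take $s=M$ and put $r=N/M$, so that $r\ge3.15$. The right side of (\ref{eq:harm}) is at most $(1+r)\ln(1+1/r)$. This function is decreasing and is below $1.145$ at $r=3.15$, whereas $\ln3.15>1.147$.

For (iii), $W_a=Ba/(a+1)$. The left side of (\ref{eq:crit}) is $1/(N+1)$ for every $s$, and the right side is $(N-M)/(N(M+1))$. The condition becomes $N(N-2M)\ge M$, which holds for $N\ge2M+1$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

Choose $\sigma\in(\ln r,1)$, and then $K>1$ so large that $(K+1)e^{\sigma-K}<\sigma-\ln r$. Put
\[
\ell=\ln n,\qquad \mu_-=1+\sigma/\ell,\qquad\mu_+=1+K/\ell .
\]
We show that, for large $M$ and a suitable $F$,
\begin{equation}\label{eq:box}
\mu_+c_{1,n-1}(\mu_-/\mu_+)<1,\qquad
c_{1,N}(\mu_+)>1,\qquad
\mu_-c_{N,M}(\mu_+/\mu_-)>1 .
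\end{equation}
These inequalities will trap the multipliers in a box.

\subsubsection*{Step 1: The exponential distribution}

We first compute with the standard exponential distribution, without truncation. Here $X_b$ is a sum of independent exponentials with rates $1,\dots,b$. Thus $W_b=H_b$ and
\[
\E[e^{-xX_b}]=\prod_{j=1}^b\frac j{j+x},\qquad
\E[X_be^{-xX_b}]=\E[e^{-xX_b}]\sum_{j=1}^b\frac1{j+x}.
\]
The last sum is $\ell+O(1)$ for $N\le b\le n$ and $x\in[1/2,2]$.

A single bidder with multiplier $\mu$ that faces a bid $d$ has expected utility $e^{-d/\mu}(1-(1-1/\mu)d)$. Against the bid $\beta X_b$, its expected utility therefore has the sign of
\[
1-\Big(1-\frac1\mu\Big)\beta\sum_{j=1}^b\frac1{j+\beta/\mu}.
\]
As $M\to\infty$, this tends to $1-\sigma>0$ for $(\mu,\beta,b)=(\mu_-,\mu_+,n-1)$, and to $1-K<0$ for $(\mu,\beta,b)=(\mu_+,1,N)$. This gives the first two inequalities in (\ref{eq:box}).

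For the third, let $\rho=\mu_+/\mu_-$. The expected utility of a coalition that bids $\mu_+X_N$ against $\mu_-X_M'$ is
\[
H_N-\mu_-H_M+\E\big[(\mu_-X_M'-X_N)\,\I\{X_M'>\rho X_N\}\big].
\]
We have $H_N-\mu_-H_M\to\ln r-\sigma$. The integrand of the last term is nonnegative, so summing over the $M$ outsiders bounds that term by
\[
M\,\E\big[(\mu_-X_1'-X_N)\,\I\{X_1'>\rho X_N\}\big]=M\,\E\big[e^{-\rho X_N}\big((\mu_+-1)X_N+\mu_-\big)\big].
\]
Since $(\rho-1)\ell\to K-\sigma$, we have
\[
\E[e^{-\rho X_N}]=\frac{\Gamma(1+\rho)\Gamma(N+1)}{\Gamma(N+1+\rho)}=(1+o(1))\frac{e^{\sigma-K}}N .
\]
So the bound tends to $(K+1)e^{\sigma-K}/r$. By the choice of $K$, the coalition's expected utility is negative for large $M$, which is the third inequality.

Two more facts hold for large $M$. First, $\mu^\star=H_n/(H_n-1)=1+(1+o(1))/\ell$ lies in $(\mu_-,\mu_+)$. Second, with $\theta=r/(1+r)$,
\[
\Pr[X_M'>\mu_+X_N]\ \ge\ \Pr[X_N\le\ell]\,\Pr[X_M'>\ell+K]\ \longrightarrow\ e^{-\theta}\big(1-e^{-(1-\theta)e^{-K}}\big)=:2\delta .
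\]

\subsubsection*{Step 2: Truncation}

Fix a large $M$, and let $F$ be the exponential distribution conditioned on $[0,B]$. This distribution is MHR and satisfies Assumption~\ref{ass:lc}. As $B\to\infty$, each of the finitely many expectations above converges to its untruncated value. So, for large $B$, (\ref{eq:box}) holds, $\mu^\star\in(\mu_-,\mu_+)$, and $\Pr[X_M'>\mu_+X_N]\ge\delta$.

\subsubsection*{Step 3: The multipliers stay in a box}

Let $\tau$ be the first round in which some multiplier is at least $\mu_+$ or some outsider's multiplier is at most $\mu_-$. Before $\tau$, all utilities are bounded. By (\ref{eq:box}), continuity and Lemma~\ref{lem:mono}(c), there are $\eps,\gamma>0$ such that $\mu^\star\in(\mu_-+\eps,\mu_+-\eps)$ and, before $\tau$:
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item an outsider with multiplier in $[\mu_-,\mu_-+\eps]$ has cost ratio at most $1-\gamma$;
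\item an outsider with multiplier in $[\mu_+-\eps,\mu_+]$ has cost ratio at least $1+\gamma$;
\item a member with multiplier in $[\mu_+-\eps,\mu_+]$ has cost ratio at least $1+\gamma$.
\end{itemize}
Leaving the box requires crossing one of these intervals. By Lemma~\ref{lem:barrier}, $\tau>T$ with high probability. Before $\tau$, an outsider wins whenever the highest outside value exceeds $\mu_+$ times the highest coalition value. This has conditional probability at least $\delta$ in each round. \qed

\section{Omitted Proofs in Section~\ref{sec:gain}}\label{app:gain}

\subsection{Proof of Theorem~\ref{thm:gain}}

\subsubsection*{Step 1: The event (\ref{eq:order}) is rare when $N\ge M$}

Use $L$ and $U$ from Section~\ref{sec:takeover}, with $s=1$. If $L=\infty$, the claim follows from Lemma~\ref{lem:bounded}. Otherwise Proposition~\ref{prop:fixed} gives $\rho=L/U\ge1$. We show that $\rho\ne1$.

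First, (\ref{eq:fixed}) is strict when $M\ge2$. Each outsider then faces another outsider, whose multiplier exceeds $1$. Let $G_\beta(x)=F(x/\beta)^NF(x)$. As in the proof of Lemma~\ref{lem:mono}(c), an outsider with multiplier $\mu$ has cost ratio at least $R_1(\mu;G_\beta)$ when all members have multipliers at least $\beta$. This bound is continuous in $(\mu,\beta)$, increasing in $\mu$, and smaller than $\mu$. So the first part of the proof of Proposition~\ref{prop:fixed} applies to it and gives $R_1(U;G_L)\le1$. The strict form of Lemma~\ref{lem:mono}(a) then gives $L\,c_{1,N}(U/L)<1$, so (\ref{eq:fixed}) is strict.

If $\rho=1$, we would thus have $c_{N,M}(1)\ge c_{1,N}(1)$, strictly when $M\ge2$. But Lemma~\ref{lem:mono}(b) gives $c_{N,M}(1)\le c_{1,N}(1)$, strictly when $M<N$. Since $N\ge2$, at least one of the two inequalities is strict, a contradiction.

Hence $L>U$. Choose $U<U'<L'<L$. Outside a rare event, all members have multipliers at least $L'$ and all outsiders have multipliers at most $\bar\mu$. Outside a further rare event, either all members have multipliers above $2\bar\mu$ or all outsiders have multipliers at most $U'$. The claim follows with $1+\delta=\min\{2,L'/U'\}$.

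\subsubsection*{Step 2: The event (\ref{eq:order}) is rare when $N<M$}

All bidders now share the learning rate, the initial coordinate, and the map from coordinates to multipliers. Let $u_k(y)=V_k-P_k$ be the expected utility of bidder $k$ at the coordinate profile $y\in\R^n$. This function is continuous by dominated convergence.

\emph{The coordinates stay bounded.} Lemma~\ref{lem:bounded} bounds the outsiders' multipliers from above. Its proof also applies to the members, with $(a,b)=(N,M)$, because $N<M$. Let $\bar\mu$ be a common bound. While it holds, a bidder in a group of size $a$ has cost ratio at most $\bar\mu\,c_{a,n-a}(\mu/\bar\mu)$. By (\ref{eq:basic}), this is bounded away from $1$ from below when $\mu$ is close to $1$. Lemma~\ref{lem:barrier} therefore keeps all multipliers away from $1$. So there is a compact interval $J$ that, with high probability, contains all coordinates in all rounds. We stop all processes below when a coordinate leaves $J$.

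\emph{The members stay together.} A member's expected utility is $\frac1N\E[(X_N-D)\I\{D<\mu_iX_N\}]$, where $D$ is the highest outside bid. It does not depend on the other members' multipliers. It is strictly decreasing in $\mu_i>1$, since raising $\mu_i$ only adds wins at prices above value. Fix $\eps>0$. By compactness, for members $i,i'$, the difference $u_i-u_{i'}$ is bounded above by a negative constant on $\{y\in J^n:y_i-y_{i'}\ge\eps/8\}$. Apply Lemma~\ref{lem:barrier} to $y_i-y_{i'}$, which starts at $0$. With high probability, any two members' coordinates always differ by less than $\eps/4$.

\emph{A member outearns an outsider with the same multiplier.} Call a profile \emph{$j$-balanced} if all members and the outsider $j$ have a common multiplier $\mu$, and no outsider has a larger one. At such a profile, suppose first that all $N$ members submit bids. By symmetry, every member then has the same expected utility as $j$.

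Now withdraw all coalition bids except the highest. This does not change the winner, nor the price when an outsider wins. It saves the coalition $(\mu Y-D)_+$, where $Y$ is its second-highest value. Since $D\le\mu X_M'$, with $X_M'$ the highest outside value, every member $i$ satisfies
\[
u_i-u_j\ \ge\ \gamma:=\tfrac1N\,\E[(Y-X_M')_+]>0 .
\]

\emph{The outsiders stay behind.} Let bidder $1$ be a member. By uniform continuity, we can choose $\eps>0$ so that, for every outsider $j$, we have $u_1-u_j\ge\gamma/2$ at every profile in $J^n$ within sup-distance $\eps$ of a $j$-balanced profile in $J^n$. Put $\xi^j_t=y_{j,t}-y_{1,t}$. Let $\tau$ be the first round in which a coordinate leaves $J$, two members differ by at least $\eps/4$, or some $\xi^j_t\ge\eps$.

Suppose $t<\tau$ and $\xi^j_t\ge-\eps$. Replace by $y_{1,t}$ the coordinates of all members, of $j$, and of every outsider whose coordinate exceeds $y_{1,t}$. This moves each coordinate by at most $\eps$ and produces a $j$-balanced profile. Hence $\E_t[g_{j,t}-g_{1,t}]\le-\gamma/2$.

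Since $\xi^j_1=0$, Lemma~\ref{lem:barrier} on $[0,\eps]$, together with the first two parts of this step, shows that $\tau>T$ with high probability. Lemma~\ref{lem:occ}, with $z=-\eps$ and $z'=-\eps/2$, then shows that $\xi^j_t\ge-\eps/2$ is rare. So, outside a rare event, every member's coordinate exceeds every outsider's by at least $\eps/4$. On the compact interval $J$, this implies a ratio of multipliers of at least $1+\delta$ for some $\delta>0$.

\subsubsection*{Step 3: Values}

Let $X_N$ and $X_M'$ be the highest coalition and outside values in a round in which (\ref{eq:order}) does not hold. The coalition wins whenever $X_M'<(1+\delta)X_N$. The event $\mathcal E=\{X_N<X_M'<(1+\delta)X_N\}$ has positive probability. Comparing with the efficient allocation, we obtain
\begin{gather*}
V_i\ge\frac{W_n}n+\frac1N\E[X_N\I_{\mathcal E}]\quad(i\in C),\qquad
\sum_{j\in O}V_j\le\frac{MW_n}n-\E[X_M'\I_{\mathcal E}],\\
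\sum_{k=1}^nV_k\le W_n-\E[(X_M'-X_N)\I_{\mathcal E}].
\end{gather*}
The remaining rounds change each $\Val_k$ by $o(1)$. \qed

\section{Omitted Proofs in Section~\ref{sec:half}}\label{app:half}

\subsection{Proof of Theorem~\ref{thm:half}}

(a) An outsider who wins pays at least $B$, so outsiders never obtain positive utility. In particular, the multipliers of mirror-descent outsiders never increase, and their payments are bounded. The last paragraph of the proof of Lemma~\ref{lem:bounded} then shows that their total utility is at least $-o(T)$ on every sample path.

Fix $\eps>0$, and call a round \emph{high} if some outsider's multiplier exceeds $1+\eps$. In a high round, let $j$ be an outsider with the largest multiplier. With probability at least a constant depending only on $\eps$, $F$ and $M$, bidder $j$ has the highest outside value and this value lies in $(B/(1+\eps),B/(1+\eps/2))$. Then $j$ is active, wins, and loses at least $B-B/(1+\eps/2)$. The outsiders' expected utility in a high round is therefore at most a negative constant. By hypothesis, high rounds are rare.

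In any other round, the coalition loses with probability at most $\Pr[X_M'\ge B/(1+\eps)]$ and pays at most $(1+\eps)W_M$ in expectation. It never pays more than $B$. Let $T\to\infty$ and then $\eps\downarrow0$. The coalition takes over, its expected value per round tends to $W_N$, and its expected payment per round is at most $W_M+o(1)$. The active member is uniform and independent of the coalition's highest value and of the outside bids. So the members share the expected utility equally.

(b) The highest outside bid is at least $X_M'$. In each round, the coalition's utility is therefore at most
\[
(X_N-X_M')\,\I\{\text{coalition wins}\}\ \le\ X_N-X_M'+B\,\I\{\text{coalition loses}\}.
\]
Summing over rounds and taking expectations gives $-o(T)\le T(W_N-W_M)+B\,\E[\text{number of rounds lost}]$, which is the claim. \qed

\end{document}
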